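# A Short Proof of the DEED Regret Bound for PbRL, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the $\sqrt T$ regret bound of Mao, Fan, Zhang and Zhang (2026) for *preference-based reinforcement learning* (PbRL), which is expressed through the *Dual Episodic Eluder Dimension* (DEED). As a statement about their algorithm RTPQ, the bound is false. On a family of two-step MDPs satisfying all of their assumptions, RTPQ has regret $T$ for every confidence radius, while the claimed bound is $\widetilde{\mathcal O}(T^{3/4})$. The bound becomes true when the optimistic maximization in RTPQ is replaced by a multiplicative-weights draw from a cover of the class. We prove it under the same assumptions, with the same feedback and the same DEED, losing only an absolute constant. The proof uses one telescoping identity, one least-squares lemma and a short potential argument.

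## 1. Introduction

In PbRL, an agent never sees a reward and must learn from noisy comparisons of whole trajectories. Mao et al. (2026), cited below as [MFZZ], give a value-based algorithm for this problem, *Recursive Trajectory-based Preference Q-Learning* (RTPQ). Their main theorem [MFZZ, Theorems 4.1 and A.11] asserts that its regret is, with high probability,

$$
\widetilde{\mathcal O}\Big(\sqrt{\big(H^3\log(\mathcal N_{\mathcal Q}\mathcal N_{\widetilde{\mathcal Q}})+\kappa^{-2}\log \mathcal N_{\mathcal R}\big)\,T\,\mathrm{deed}_T(\mathcal Q;\lambda)}+\sqrt{TH^4}\Big). \tag{1}
$$

Their proof rests on a six-term regret decomposition for two policies, several martingale events, and two Freedman-type arguments. One step treats the transitions of the previous episode as fresh noise, although the current value function was selected by looking at them. This raises a question:

*Is the bound (1) true, and does it have a short proof?*

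Our answer has three parts.

- **The statement needs a correction.** RTPQ violates (1) for every confidence radius (Proposition 3.2). The literal theorem therefore has no proof, and we do not claim one.
- **The full bound holds once the selection rule is changed.** We keep the estimators, the confidence sets and the comparison of consecutive trajectories. Working on covers of the classes, we sample the value function instead of maximizing over it. The resulting algorithm satisfies (1), including for infinite and misspecified classes (Theorem 4.1).
- **The original rule suffices for deterministic transitions** (Proposition 4.3).

Appendix A contains the whole proof of the upper bound. It uses no lemma of [MFZZ] and is independent of the counterexample.

### 1.1. Related Works

The closest work is [MFZZ]. The setting, the DEED, the estimators, the confidence sets and the use of summed action gaps for exploration all come from there, as does the Cauchy–Schwarz step that brings in the DEED. We know of no other proof or correction of their bound.

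Our selection rule is closest to Feel-Good Thompson sampling (Zhang, 2022), in the version for dueling bandits due to Li, Zhao & Gu (2024). They also favor hypotheses that assign large gaps to arms played earlier, and they also exploit the conditional independence of two draws. Our rule can be viewed as a multi-step version of that idea, with confidence sets in place of a likelihood. Playing online learners against each other is an older device in dueling bandits (Ailon et al., 2014; Saha & Gaillard, 2022).

The other ingredients are standard. The potential argument is that of multiplicative weights (see Arora et al., 2012), and the least-squares lemma follows Russo & Van Roy (2013). The telescoping identity is a familiar common form of the performance difference lemma (Kakade & Langford, 2002) and the policy loss decomposition (Jiang et al., 2017).

## 2. Preliminaries

**MDPs** The MDP has horizon $H$, a fixed initial state $s_1$, transition kernels $P_h$ and mean rewards $r_h(s,a)\in[0,1]$. A trajectory is $\tau=(s_h,a_h)_{h=1}^H$. We regard any step-wise function $g=(g_h)_h$ also as a function of trajectories, by setting

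$$g(\tau):=\sum_{h=1}^H g_h(s_h,a_h).$$

The return is $R^\star(\tau)=r(\tau)$, and $J(\pi)=\mathbb E_\pi R^\star(\tau)$. We write $\pi^\star$, $J^\star$ and $Q^\star$ for an optimal policy, its value and the optimal action-value function.

A *value function* is a step-wise function $Q$ with each $Q_h$ taking values in $[0,H]$. Let $\pi_Q$ be its greedy policy, with a fixed tie-breaking rule. Put $V^Q_h(s)=\max_aQ_h(s,a)$, $V^Q_{H+1}=0$, and

$$(P^\star Q)_h(s,a)=\mathbb E_{s'\sim P_h(s,a)}V^Q_{h+1}(s').$$

The *Bellman error* and the *gap* of $Q$ are

$$
e_Q:=Q-r-P^\star Q,\qquad G_Q(\tau):=\sum_{h=1}^H\big[V_h^Q(s_h)-Q_h(s_h,a_h)\big].
$$

Each of $G_Q(\tau)$, $Q(\tau)$ and $(r+P^\star Q)(\tau)$ lies in $[0,H^2]$, so $|e_Q(\tau)|\le H^2$. Moreover $e_{Q^\star}=0$, and $G_Q$ vanishes on trajectories of $\pi_Q$.

**PbRL** In round $t\in[T]$, where $T\ge2$, the agent runs one policy $\pi^t$ and observes its trajectory $\tau^t$. For $t\geq2$ it also receives a bit $\widehat p^{\,t}\sim\mathrm{Bern}(p_{R^\star}(\tau^t,\tau^{t-1}))$. Here $p_R(\tau,\tau')=p(R(\tau),R(\tau'))$ for a known link $p:[0,H]^2\to[0,1]$. The regret is $\mathrm{Regret}_T=\sum_{t=1}^T(J^\star-J(\pi^t))$.

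**Assumption 2.1** (Link). There are $\kappa,\kappa'>0$ such that $\kappa|u|\le|p(x,y)-p(x',y')|\le\kappa'|u|$ for all arguments, where $u=(x-y)-(x'-y')$.

**Function Approximation** The agent has two classes $\mathcal Q,\widetilde{\mathcal Q}$ of value functions and a class $\mathcal R$ of $[0,H]$-valued functions of trajectories. For step-wise functions, $\|\cdot\|_\infty$ is the supremum over $(h,s,a)$.

**Assumption 2.2** (Realizability). Some $Q^\sharp\in\mathcal Q$ and $R^\sharp\in\mathcal R$ lie within $\varepsilon_{\rm app}$ of $Q^\star$ and $R^\star$, respectively, in $\|\cdot\|_\infty$.

**Assumption 2.3** (Completeness). For each $Q\in\mathcal Q$, some member of $\widetilde{\mathcal Q}$ lies within $\varepsilon_{\rm app}$ of $P^\star Q$ in $\|\cdot\|_\infty$.

These are Assumptions 2.3, 2.5 and 2.7 of [MFZZ]. Fix $\alpha\ge0$ and put $\varepsilon=\varepsilon_{\rm app}+\alpha$. Let $\mathcal N_{\mathcal Q},\mathcal N_{\widetilde{\mathcal Q}},\mathcal N_{\mathcal R}$ be the sizes, assumed finite, of smallest $\alpha$-covers of the three classes in $\|\cdot\|_\infty$. As in [MFZZ], a cover is a subset of its class.

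For a function $f$ of trajectories, define a difference and a seminorm by

$$
\Delta_tf:=f(\tau^t)-f(\tau^{t-1}),\qquad \|f\|_t^2:=\sum_{i=2}^{t-1}(\Delta_if)^2 .
$$

**Definition 2.4** (DEED; [MFZZ]). For $\lambda>0$,

$$
\mathsf d=\mathrm{deed}_T(\mathcal Q;\lambda):=\sup_{\tau^1,\dots,\tau^T}\ \sum_{t=2}^T\ \sup_{Q\in\mathcal Q,\;Q'\in r+P^\star\mathcal Q}\frac{(\Delta_t(Q-Q'))^2}{\|Q-Q'\|_t^2+\lambda}.
$$

**RTPQ** In round $t\ge2$, RTPQ computes

$$
\begin{aligned}
\widehat R_t&\in\arg\min_{R\in\mathcal R}\sum_{i=2}^{t-1}\big(p_R(\tau^i,\tau^{i-1})-\widehat p^{\,i}\big)^2,\\
\mathcal B^tQ&\in\arg\min_{g\in\widetilde{\mathcal Q}}\sum_{i=1}^{t-1}\sum_{h=1}^H\big(g_h(s^i_h,a^i_h)-V^Q_{h+1}(s^i_{h+1})\big)^2,\\
\widehat{\mathcal Q}_t&=\big\{Q\in\mathcal Q:\ \|Q-\mathcal B^tQ-\widehat R_t\|_t^2\le\beta\big\}.
\end{aligned}\tag{2}
$$

It starts from an arbitrary $Q^1\in\mathcal Q$ and plays $\pi^t=\pi_{Q^t}$, where

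$$Q^t\in\arg\max_{Q\in\widehat{\mathcal Q}_t}G_Q(\tau^{t-1}).\tag{3}$$

*Remark* 2.5. We read the definitions of [MFZZ] as their regret proof uses them: the discrepancy in the DEED is squared, and the return enters the loss with a minus sign. We drop the $t=1$ term of the DEED, which can only strengthen an upper bound. The counterexample is unaffected by that term and by the sign.

## 3. Challenges in PbRL

Comparisons reveal $e_Q$ only up to an additive constant. The usual optimism, which maximizes $V^Q_1(s_1)$, may therefore just select a large constant. Gaps avoid this problem, and the following identity links them to regret.

**Lemma 3.1.** *For every value function $Q$ and policy $\pi$,*

$$\mathbb E_\pi\big[G_Q(\tau)+e_Q(\tau)\big]=V_1^Q(s_1)-J(\pi).$$

*In particular, $\mathbb E_\pi G_{Q^\star}(\tau)=J^\star-J(\pi)$.*

*Proof.* We have $(G_Q+e_Q+R^\star)(\tau)=\sum_h[V^Q_h(s_h)-(P^\star Q)_h(s_h,a_h)]$. In expectation, $(P^\star Q)_h(s_h,a_h)$ can be replaced by $V^Q_{h+1}(s_{h+1})$, and the sum telescopes. ∎

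### 3.1. Dependence on the Comparison Trajectory

Lemma 3.1 concerns a function $Q$ chosen independently of $\tau$. Rule (3) instead chooses $Q$ after seeing $\tau^{t-1}$. It can be drawn to a function that promises a large gain at the state just visited. If that state seldom recurs, the promise is seldom tested.

**Proposition 3.2.** *For every $n\ge2$ and $T=n^2$, there is an instance satisfying Assumptions 2.1–2.3 with*

$$H=2,\quad\kappa=\kappa'=\tfrac14,\quad\varepsilon_{\rm app}=0,\quad|\mathcal R|=1,\quad|\widetilde{\mathcal Q}|=2,\quad|\mathcal Q|=\mathcal O(n\log n),$$

*and an initial function $Q^1$, such that:*

1. *$\mathrm{deed}_T(\mathcal Q;\lambda)=\mathcal O(n\log^2n)$ for each fixed $\lambda>0$;*
2. *for every $\beta\ge0$, RTPQ has $\mathrm{Regret}_T=T$ with probability at least $1-1/n$.*

On these instances, (1) is $\widetilde{\mathcal O}(T^{3/4})$. Appendix B proves the proposition and locates the faulty step in [MFZZ].

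### 3.2. Comparison by Symmetry

**Our Approach** If the value function is sampled, we can evaluate the trajectory with a second, independent sample, to which Lemma 3.1 does apply. Since the two samples have the same law, the unknown constants cancel.

**Lemma 3.3.** *Let $Q,Q'$ be independent draws from one distribution on finitely many value functions. Given both, let $\tau$ be generated by $\pi_{Q'}$. Then for any fixed trajectory $\sigma$,*

$$\mathbb E\,G_Q(\tau)=\mathbb E\big[e_{Q'}(\tau)-e_{Q'}(\sigma)\big]-\mathbb E\big[e_{Q}(\tau)-e_{Q}(\sigma)\big].$$

*Proof.* Apply Lemma 3.1 to $Q$ and then to $Q'$, using $G_{Q'}(\tau)=0$:

$$\mathbb E[G_Q(\tau)+e_Q(\tau)]=\mathbb E\big[V_1^Q(s_1)-J(\pi_{Q'})\big]=\mathbb E\big[V_1^{Q'}(s_1)-J(\pi_{Q'})\big]=\mathbb E\,e_{Q'}(\tau).$$

Finally, $\mathbb E\,e_Q(\sigma)=\mathbb E\,e_{Q'}(\sigma)$. ∎

This lemma replaces the dual regret decomposition of [MFZZ]. With $\sigma=\tau^{t-1}$, its right side consists of the differences that the DEED controls. So the *average* gap is small under any distribution on the confidence set, while the regret is the expected gap of $Q^\star$. Multiplicative weights supplies distributions whose average gap keeps up with that of $Q^\star$.

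### 3.3. Previous Solutions

Wu & Sun (2024) compare against the previous *policy* and roll it out again, so their comparison trajectory is fresh. Their guarantees cover linear MDPs and, in a model-based setting, Bayesian regret. Chen et al. (2025) average over many trajectories of a reference policy and obtain a sample-complexity bound. We use one trajectory per round, and the second draw in Lemma 3.3 occurs only in the analysis.

## 4. Algorithm

---
**Algorithm 1** RTPQ with multiplicative weights

1. Replace $\mathcal Q,\widetilde{\mathcal Q},\mathcal R$ by smallest $\alpha$-covers.
2. Run $\pi_{Q^1}$ for any $Q^1\in\mathcal Q$ to obtain $\tau^1$. Set $W_2(Q)=1$ for all $Q\in\mathcal Q$.
3. **For** $t=2,\dots,T$, do Lines 4–7.
4. Compute $\widehat{\mathcal Q}_t$ by (2).
5. Draw $Q^t\sim\mu_t$, where $\mu_t(Q)\propto W_t(Q)\mathbf 1\{Q\in\widehat{\mathcal Q}_t\}$. If all these weights vanish, let $\mu_t$ be uniform.
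6. Run $\pi^t=\pi_{Q^t}$ to obtain $\tau^t$, and query its comparison with $\tau^{t-1}$.
7. Set $W_{t+1}(Q)=W_t(Q)\,\mathbf 1\{Q\in\widehat{\mathcal Q}_t\}\,\big(1+G_Q(\tau^t)/H^2\big)$.
---

**Line 1** The covers satisfy Assumptions 2.2 and 2.3 with $\varepsilon$ in place of $\varepsilon_{\rm app}$. Passing to a subset cannot increase the DEED. The analysis therefore deals only with finite classes.

**Lines 5 and 7** These replace rule (3). A function still gains priority by assigning large gaps to past play, but one trajectory can at most double its weight.

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold. Let $\delta\in(0,1/3)$, $\lambda>0$, and*

$$
\beta\ \ge\ \beta_0:=48H^3\log\frac{\mathcal N_{\mathcal Q}\mathcal N_{\widetilde{\mathcal Q}}}{\delta}+\frac{12}{\kappa^2}\log\frac{\mathcal N_{\mathcal R}}{\delta}+84TH^2\varepsilon^2+\frac{18\kappa'T\varepsilon}{\kappa^2}.
$$

*With probability at least $1-3\delta$, Algorithm 1 satisfies*

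$$
\mathrm{Regret}_T\le 9\sqrt{(\beta+\lambda)\,T\,\mathrm{deed}_T(\mathcal Q;\lambda)}+10\sqrt{TH^4\log(1/\delta)} .
$$

*Remark* 4.2. Taking $\beta=\beta_0$ recovers the detailed bound of [MFZZ, Theorem A.11] up to an absolute constant, and hence its simplified form (1). Indeed, for $\varepsilon\le1$, $\beta_0$ is at most $11$ times their radius. For $\varepsilon>1$, their bound exceeds the trivial bound $HT$ unless $\mathsf d<1/2$, and in that case our proof gives a bound free of $\beta$.

**Proposition 4.3.** *Under the hypotheses of Theorem 4.1, suppose the transitions are deterministic. Then RTPQ with its original rule (3), run on the covers, satisfies the same bound.*

## 5. Limitations and Future Directions

First, Theorem 4.1 concerns a randomized modification of RTPQ. Proposition 3.2 shows that some modification is needed, but not that randomization is.

Second, the result is statistical. Maintaining weights on a cover is computationally expensive, and Algorithm 1 needs the covers explicitly.

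Third, our counterexample refutes the general theorem of [MFZZ]. It does not decide whether the original RTPQ attains the rate they state for linear MDPs, although their derivation of that rate uses the general theorem.

# A. Proof of Section 4

In this appendix, $\mathcal Q,\widetilde{\mathcal Q},\mathcal R$ denote the covers, and $Q^\sharp,R^\sharp$ are members within $\varepsilon$ of $Q^\star,R^\star$. For every trajectory $\tau$,

$$|e_{Q^\sharp}(\tau)|\le2H\varepsilon,\qquad|G_{Q^\sharp}(\tau)-G_{Q^\star}(\tau)|\le2H\varepsilon.\tag{4}$$

### A.1. Helper Lemmas

We use three textbook inequalities.

- **Hoeffding's lemma.** If $\xi$ has mean zero and lies in an interval of length $b$, then $\mathbb Ee^{\theta\xi}\le e^{\theta^2b^2/8}$ for all real $\theta$.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
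- **Azuma–Hoeffding.** If at most $T$ adapted variables have nonpositive conditional means and lie in an interval of length $b$, then their sum is at most $b\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$.

**Lemma A.1** (Least squares). *Let $\mathcal F$ be a finite class and fix $f^\sharp\in\mathcal F$. For some filtration, let $x_j$ be predictable, and let $y_j\in[0,b]$ be adapted with conditional mean $f^\star(x_j)$. Write $|f|_n^2=\sum_{j\le n}f(x_j)^2$. With probability at least $1-\delta$, for all $n$, every minimizer $\widehat f\in\mathcal F$ of $\sum_{j\le n}(f(x_j)-y_j)^2$ satisfies*

$$|\widehat f-f^\star|_n^2\le3|f^\sharp-f^\star|_n^2+4b^2\log(|\mathcal F|/\delta).$$

*Proof.* Put $\xi_j=y_j-f^\star(x_j)$ and $L=\log(|\mathcal F|/\delta)$. For each $u\in\mathcal F-f^\sharp$, Hoeffding's lemma shows that $\exp\big(b^{-2}\sum_{j\le n}[u(x_j)\xi_j-u(x_j)^2/8]\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$,

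$$\sum_{j\le n}u(x_j)\xi_j\le\tfrac18|u|_n^2+b^2L\qquad\text{for all }u\text{ and }n.$$

Since $\widehat f$ fits the data at least as well as $f^\sharp$,

$$
|\widehat f-f^\star|_n^2\le|f^\sharp-f^\star|_n^2+2\sum_{j\le n}(\widehat f-f^\sharp)(x_j)\,\xi_j\le|f^\sharp-f^\star|_n^2+\tfrac14|\widehat f-f^\sharp|_n^2+2b^2L.
$$

Substitute $|\widehat f-f^\sharp|_n^2\le2|\widehat f-f^\star|_n^2+2|f^\sharp-f^\star|_n^2$ and rearrange. ∎

### A.2. Boundedness of the Value Loss

**Lemma A.2.** *Let $\beta\ge\beta_0$. However the agent chooses its policies, with probability at least $1-2\delta$ we have $Q^\sharp\in\widehat{\mathcal Q}_t$ for all $2\le t\le T$, and*

$$\sum_{t=2}^T\max_{Q\in\widehat{\mathcal Q}_t}|\Delta_te_Q|\le\sqrt{(4\beta+\lambda)T\mathsf d}.\tag{5}$$

*Proof.* Apply Lemma A.1 to the preference bits, with class $\{p_R:R\in\mathcal R\}$ and $b=1$. We have $|p_{R^\sharp}-p_{R^\star}|^2\le|p_{R^\sharp}-p_{R^\star}|\le2\kappa'\varepsilon$. By the lower bound in Assumption 2.1, with probability at least $1-\delta$, for all $t$,

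$$\|\widehat R_t-R^\star\|_t^2\le c_1^2:=\kappa^{-2}\big(6\kappa'T\varepsilon+4\log(\mathcal N_{\mathcal R}/\delta)\big).$$

Next, for each $Q\in\mathcal Q$, apply Lemma A.1 to the inputs $(h,s_h^i,a_h^i)$ and responses $V^Q_{h+1}(s^i_{h+1})$ in chronological order. Use the class $\widetilde{\mathcal Q}$, $b=H$ and failure probability $\delta/\mathcal N_{\mathcal Q}$. Every step-wise $g$ satisfies

$$\|g\|_t^2\le4\sum_{i<t}g(\tau^i)^2\le4H\sum_{i<t}\sum_hg_h(s_h^i,a_h^i)^2.$$

So with probability at least $1-\delta$, for all $Q$ and $t$,

$$\|\mathcal B^tQ-P^\star Q\|_t^2\le c_2^2:=12TH^2\varepsilon^2+16H^3\log(\mathcal N_{\mathcal Q}\mathcal N_{\widetilde{\mathcal Q}}/\delta).$$

Finally, (4) gives $\|e_{Q^\sharp}\|_t^2\le c_3^2:=16TH^2\varepsilon^2$. Since $\beta_0=3(c_1^2+c_2^2+c_3^2)$, we have $c_1+c_2+c_3\le\sqrt\beta$.

By the triangle inequality, $\|Q-\mathcal B^tQ-\widehat R_t\|_t$ and $\|e_Q\|_t$ differ by at most $c_1+c_2$. Hence $Q^\sharp\in\widehat{\mathcal Q}_t$, and every $Q\in\widehat{\mathcal Q}_t$ has $\|e_Q\|_t^2\le4\beta$. Taking $Q'=r+P^\star Q$ in Definition 2.4 gives

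$$\sum_{t=2}^T\max_{Q\in\widehat{\mathcal Q}_t}(\Delta_te_Q)^2\le(4\beta+\lambda)\mathsf d,$$

and Cauchy–Schwarz yields (5). ∎

### A.3. Proof of Regret Bound

*Proof of Theorem 4.1.* Sums over $t$ run from $2$ to $T$. Put

$$g_t=\sum_Q\mu_t(Q)\,G_Q(\tau^t),\qquad w_t=\max_{Q:\,\mu_t(Q)>0}|\Delta_te_Q| .$$

**Symmetry.** Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, which determine $\mu_t$ and $\tau^{t-1}$. Lemma 3.3 with $Q'=Q^t$ and $\sigma=\tau^{t-1}$ gives $\mathbb E_tg_t\le2\,\mathbb E_tw_t$. Together with Lemma 3.1, this shows that

$$Y_t:=\big[J^\star-J(\pi^t)-G_{Q^\star}(\tau^t)\big]+2\,[g_t-2w_t]$$

has $\mathbb E_tY_t\le0$. Also $Y_t\in[-9H^2,3H^2]$. By Azuma–Hoeffding, with probability at least $1-\delta$,

$$\sum_tY_t\le9\sqrt{TH^4\log(1/\delta)}.\tag{6}$$

From now on, assume both (6) and the event of Lemma A.2. Then $Q^\sharp$ always has positive weight, so $\mu_t$ is supported on $\widehat{\mathcal Q}_t$ and (5) bounds $\sum_tw_t$.

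**Potential.** In round $t$, the total weight is multiplied by at most $1+g_t/H^2$. Since $e^{x/2}\le1+x\le e^x$ on $[0,1]$,

$$\exp\Big(\sum_t\frac{G_{Q^\sharp}(\tau^t)}{2H^2}\Big)\le W_{T+1}(Q^\sharp)\le\mathcal N_{\mathcal Q}\exp\Big(\sum_t\frac{g_t}{H^2}\Big).$$

Taking logarithms and using (4),

$$\sum_t\big[G_{Q^\star}(\tau^t)-2g_t\big]\le2H^2\log\mathcal N_{\mathcal Q}+2HT\varepsilon.\tag{7}$$

Now $J^\star-J(\pi^t)=4w_t+Y_t+[G_{Q^\star}(\tau^t)-2g_t]$, and the first round costs at most $H$. So (5), (6) and (7) give

$$\mathrm{Regret}_T\le8\sqrt{(\beta+\lambda)T\mathsf d}+10\sqrt{TH^4\log(1/\delta)}+2H^2\log\mathcal N_{\mathcal Q}+2HT\varepsilon.\tag{8}$$

**Removing the last two terms.** Suppose $\mathsf d\ge1/2$. Because $\mathrm{Regret}_T\le HT$, the term $2H^2\log\mathcal N_{\mathcal Q}$ in (8) may be replaced by

$$\min\{HT,\,2H^2\log\mathcal N_{\mathcal Q}\}\le\sqrt{2H^3T\log\mathcal N_{\mathcal Q}}\le\sqrt{\beta T/24}.$$

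Also $2HT\varepsilon\le\sqrt{\beta T/21}$. These two quantities sum to at most $\sqrt{\beta T\mathsf d}$, which proves the theorem in this case.

Suppose $\mathsf d<1/2$. Fix $Q\in\mathcal Q$ and trajectories $\tau,\tau'$, and let $x=(T-1)(e_Q(\tau)-e_Q(\tau'))^2$. The sequence alternating between $\tau$ and $\tau'$ shows that $\mathsf d\ge x/(x+\lambda)$, so $x\le2\lambda\mathsf d$. By Lemma 3.1 and $G_Q\ge0$,

$$J^\star-J(\pi_Q)=\mathbb E_{\pi_Q}[e_Q]-\mathbb E_{\pi^\star}[e_Q+G_Q]\le\sqrt{2\lambda\mathsf d/(T-1)}.$$

Thus any sequence of greedy policies from $\mathcal Q$ has regret at most $H+\sqrt{2\lambda T\mathsf d}$, which is within the stated bound. ∎

*Proof of Proposition 4.3.* Each greedy policy now has a single trajectory, so Lemma 3.1 holds along it without expectations, for all $Q$ at once. On the event of Lemma A.2, (3) and (4) give

$$J^\star-J(\pi^{t-1})=G_{Q^\star}(\tau^{t-1})\le G_{Q^t}(\tau^{t-1})+2H\varepsilon=J(\pi^t)-J(\pi^{t-1})+\Delta_te_{Q^t}+2H\varepsilon.$$

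Cancel $J(\pi^{t-1})$ and sum using (5). This gives $\mathrm{Regret}_T\le H+\sqrt{(4\beta+\lambda)T\mathsf d}+2HT\varepsilon$, which implies (8). Conclude as above. ∎

# B. The Counterexample and Its DEED

This appendix proves Proposition 3.2.

**The MDP** Let $m=\lceil2\log_2n\rceil+2$ and $K=2m$. At step 1 there are two actions: *good*, with reward $1$, and *bad*, with reward $0$. After either action, the next state is uniform on $[n]$. At step 2 the actions are $0,1,\dots,K$, all with reward $0$, and greedy ties go to the smallest action. The link is $p(x,y)=\frac12+\frac{x-y}4$.

**Function Classes** The class $\mathcal Q$ consists of $Q^\star=r$ and the *decoys* $Q^{j,k}$, for $j\in[n]$ and $k\in[K]$, given by

$$Q^{j,k}_1(s_1,a)=\mathbf 1\{a=\text{bad}\},\qquad Q_2^{j,k}(s,a)=2\cdot\mathbf 1\{(s,a)=(j,k)\}.$$

Let $\mathcal R=\{R^\star\}$ and $\widetilde{\mathcal Q}=P^\star\mathcal Q$. The latter has two members, which equal $0$ or $2/n$ at step 1 and vanish at step 2. Both are constant as functions of trajectories. All three assumptions hold, with $\varepsilon_{\rm app}=0$. Start RTPQ from $Q^1=Q^{1,1}$.

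*Proof of part 1.* Up to an additive constant, each function $Q-Q'$ in Definition 2.4 is one of the $nK+1$ functions $f=Q-R^\star$. These take values in $[-1,3]$. For a fixed $f$, the ratio $x_t=(\Delta_tf)^2/(\|f\|_t^2+\lambda)$ is at most $16/\lambda$, so $x_t\le(1+16/\lambda)\log(1+x_t)$. The sum of the logarithms telescopes to at most $\log(1+16T/\lambda)$. Bounding the supremum over $f$ by a sum,

$$\mathsf d\le(nK+1)(1+16/\lambda)\log(1+16T/\lambda)=\mathcal O(n\log^2n).\qquad∎$$

*Proof of part 2.* Let $j_t$ be the second state in round $t$, and put $j_0=1$. The states $j_1,\dots,j_T$ are independent and uniform, whatever the agent does. Call round $t$ a *repeat at $j$* if $j_{t-1}=j_t=j$.

For fixed $j$, repeats in rounds $t\ge2$ of a given parity are independent events of probability $n^{-2}$. The probability that at least $m$ of them occur is at most

$$\binom Tmn^{-2m}\le\frac1{m!}\le2^{1-m}\le\frac1{2n^2}.$$

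Take a union bound over states and parities. With probability at least $1-1/n$, every state has at most $1+2(m-1)<K$ repeats. Assume this event.

We show by induction that $Q^t$ is a decoy whose first index is $j_{t-1}$. This holds for $t=1$. Suppose it holds in all rounds before $t$. Then every earlier trajectory began with *bad*, and a nonzero action was played at step 2 only during repeats. So for $j=j_{t-1}$, there is $k\in[K]$ such that the pair $(j,k)$ has never been played.

On every earlier trajectory, $Q^{j,k}(\tau^i)=1$ and $\widehat R_t(\tau^i)=0$, while $\mathcal B^tQ^{j,k}$ is constant. The loss of $Q^{j,k}$ is therefore zero, and $Q^{j,k}\in\widehat{\mathcal Q}_t$ for every $\beta\ge0$. The gaps on the last trajectory are

$$G_{Q^{j,k}}(\tau^{t-1})=2,\qquad G_{Q^\star}(\tau^{t-1})=1,\qquad G_{Q^{j',k'}}(\tau^{t-1})=0\quad(j'\ne j).$$

Hence every maximizer in (3) is a decoy with first index $j$, which completes the induction. RTPQ plays *bad* in every round, so $\mathrm{Regret}_T=T$. ∎

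*Remark* B.1 (The faulty step). To bound the term $T1$, [MFZZ, Section A.7] replace the sampled next-state values of $Q^t$ by their conditional means, citing their martingale Lemma A.5. This is valid along $\tau^t$, but it is also applied along $\tau^{t-1}$, on which $Q^t$ depends. In our example, the error along $\tau^{t-1}$ is

$$V_2^{Q^t}(j_{t-1})-(P^\star Q^t)_1(s_1,\text{bad})=2-2/n$$

in every round $t\ge2$. Its sum is linear in $T$.

*Remark* B.2 (Robustness). The example does not rely on ties. Give action $0$ the reward $1/2$ at step 2, and add this reward to the step-2 values of each decoy. All greedy actions become unique, and the induction is unchanged, with gaps $2-c$, $3/2-c$ and $1/2-c$, where $c$ is the step-2 reward of $\tau^{t-1}$.

Nor does it rely on a poor start. If RTPQ starts from $Q^1=Q^\star$ in the original example, unplayed decoys have loss at most $4$. The same induction then gives regret $T-1$ for every $\beta\ge4$, which includes the radius prescribed in [MFZZ].
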